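# ON THE SET OF SOLUTIONS OF AN INVESTMENT-CONSUMPTION VARIATIONAL INEQUALITY WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with utility $c^\gamma/\gamma$, $0<\gamma<1$, trades $n$ log-normal stocks with nondegenerate covariance and positive proportional costs. Akian, Menaldi and Sulem characterized the value function as the only viscosity solution of a variational inequality with growth of order $\gamma$. We classify all continuous viscosity solutions that vanish on the boundary of the solvency region, with no assumption of growth, concavity or homogeneity. The main step is a Liouville theorem: every such solution of the inequality without consumption is homogeneous, of a degree $p$ fixed by the market and the discount rate. Solutions with consumption exist exactly when $\gamma<p$, and they are then in bijection with these homogeneous functions. If $\gamma<p<1$, there are exactly two solutions up to dilation, and both are concave. For each $p>1$, an example shows that there can be more.

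**Key words.** portfolio selection, transaction costs, viscosity solution, variational inequality, Liouville theorem.

**AMS subject classifications.** 91G10, 93E20, 49L25, 35B53, 35R45

## 1. Introduction.

An investor divides his wealth between a bank account and $n$ stocks with log-normal prices. He pays a proportional fee on purchases and sales, and must stay in the cone $\mathcal S$ of positions that can be liquidated without debt. He maximizes the expected power utility of his consumption, discounted at rate $\delta$. The value function $V$ solves a degenerate elliptic variational inequality with $2n$ gradient constraints and vanishes on $\partial\mathcal S$. We ask what the other solutions of this Dirichlet problem are.

The model with one stock was solved by Davis and Norman [8] and by Shreve and Soner [19]. Akian, Menaldi and Sulem [1, Theorem 3.1 and Proposition 3.11] treated $n$ independent stocks, assuming that the frictionless problem has finite value. They proved that $V$ is concave and $\gamma$-Hölder, and that it is the only viscosity solution bounded by $C(1+|x|^\gamma)$. Kabanov and Klüppelberg [16] and De Vallière, Kabanov and Lépinette [9] extended uniqueness to general cones and Lévy prices, in classes whose growth is controlled by a Lyapunov function. Exact finiteness conditions are due to Choi, Sîrbu and Žitković [5] and Hobson, Tse and Zhu [12] for one stock. Jeon, Kim and Oh [14] give one for two stocks, in terms of the growth rate $\Lambda$ used below.

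The closest work is [15]. For two stocks and degrees below one, it constructs a concave homogeneous eigenfunction for the problem without consumption. It proves uniqueness among normalized concave homogeneous functions when the no-transaction region lies strictly inside the positive orthant. The recent regularity results [4, 14, 15] also concern concave solutions.

All these uniqueness theorems prescribe the behavior at infinity. Without costs one can do better, because a change of variables gives a linear ordinary differential equation [17]. With costs, we know of no description of the whole set of solutions, even for $n=1$.

We give such a description for any number of stocks and any nondegenerate correlation. There is an exponent $p$ such that every solution lies between $w$ and $w+V$, where $w$ is a homogeneous solution of degree $p$ of the inequality without consumption. When $V$ is finite, each $w$ arises from exactly one solution. If $p<1$, the functions $w$ form a half-line. This covers all the numerical examples of [1]. The theorem of [1] corresponds to $w=0$.

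For homogeneous uniformly elliptic operators, positive solutions in cones are classified by means of Harnack inequalities [2]. The uniqueness up to a factor obtained there can fail for our equation. Our plan is closer to the Choquet–Deny theorem [6] and to Maderna's invariance theorem for Hamilton–Jacobi equations [18]. We pass to a long-time limit in which all supermartingale inequalities become equalities, and show that this situation is rigid. The rigidity proof needs no regularity of the free boundary. It borrows from Bismut [3] the idea of offsetting a variation by a Girsanov shift.

The model is set up in §2. The main theorem is stated and proved in §3, apart from the example, which is given in §4.

## 2. Formulation of the problem.

Let $B$ be an $n$-dimensional Brownian motion. The prices are $S_0(t)=e^{rt}$ and
$$dS_i=S_i\big(\alpha_i\,dt+(\sigma\,dB)_i\big),\qquad S_i(0)=1,\quad i=1,\dots,n .$$
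In the basis $e_0,\dots,e_n$ of $\mathbb R^{n+1}$, a unit purchase and a unit sale of stock $i$ are the vectors
$$d_i=e_i-(1+\lambda_i)e_0,\qquad d_{n+i}=(1-\mu_i)e_0-e_i .$$
The numbers $r,\alpha_i$ are arbitrary. Throughout we assume:

**(H.1)** $\sigma$ is invertible, $\delta>0$, and $u(c)=c^\gamma/\gamma$ with $0<\gamma<1$.

**(H.2)** $0\le\mu_i<1$, $\lambda_i\ge0$ and $\lambda_i+\mu_i>0$ for all $i$.

A policy consists of a filtered probability space satisfying the usual conditions and carrying $B$, a progressive locally integrable rate $c\ge0$, and adapted right-continuous nondecreasing processes $K_1,\dots,K_{2n}$ with $K_j(0^-)=0$. We write $x\circ y$ and $x/y$ for componentwise products and quotients. The position starting from $X(0^-)=x$ is $X=S\circ N$, where
$$N(t)=x-e_0\int_0^t\frac{c}{S_0}\,ds+\sum_{j=1}^{2n}\int_{[0,t]}\frac{d_j}{S}\,dK_j. \tag{1}$$
For $\nu\in\prod_i[-\lambda_i,\mu_i]$, put $W_\nu(x)=x_0+\sum_i(1-\nu_i)x_i$. The net wealth is $W=\min_\nu W_\nu$, and $\mathcal S=\{W\ge0\}$. A policy is admissible if $X$ stays in $\mathcal S$. Taking the supremum over admissible policies, we set
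$$V(x)=\sup E\int_0^\infty e^{-\delta t}u(c(t))\,dt .$$

The position process of an admissible policy with $c=0$ is called a *portfolio*. Since $d_1+d_{n+1}=-(\lambda_1+\mu_1)e_0$, consumption can be imitated by wasteful trades. Thus every admissible position process is also a portfolio. A *pair* of portfolios is always defined on one space, with one $B$.

*Remark 2.1.* This is the weak formulation suggested in the proof of [1, Proposition 3.9]; see [11] for its general theory. We use three standard operations.

- Given the past at a stopping time, the conditional law of the shifted policy is almost surely that of an admissible policy.
- A policy can be continued by one of countably many given policies. It can also be continued by doing nothing until $\partial\mathcal S$ is reached, and then jumping to $0$.
- Two policies can be realized with the same $B$, by making them conditionally independent given $B$. They can then be added.

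Fix $\ell=W_\nu$ with $-\lambda_i<\nu_i<\mu_i$. Then $\ell(d_j)<0$, and $\ell(x)$ is comparable to $|x|$ on $\mathcal S$ [1, Lemma 3.14]. The vectors $-d_j$ generate $\mathcal S$. Hence one can trade from $x$ to $y$ exactly when $x-y\in\mathcal S$, which we write $y\preceq x$. The word *increasing* refers to this order. On $\mathcal S$ we have $W(x)e_0\preceq x\preceq C\ell(x)e_0$. For $x$ in a compact subset of $\mathring{\mathcal S}$ and any $y$,
$$y\preceq(1+C|y-x|)\,x. \tag{2}$$

For $q>0$, take the supremum over portfolios starting from $e_0$ and define
$$\Lambda(q)=\lim_{t\to\infty}\frac1t\log\sup E\,W(X(t))^q. \tag{3}$$
Proposition 3.3 shows that this limit exists and that there is a unique $p>0$ with
$$\Lambda(p)=\delta .$$

*Remark 2.2.* Formula (10) below, with $Y=\ell$, gives
$$\Lambda(\gamma)\le\gamma\Big(r+\frac{|\sigma^{-1}(\alpha-r\mathbf 1)|^2}{2(1-\gamma)}\Big).$$
So assumption (A.1) of [1] implies $\gamma<p$. Buying and holding one stock gives $\Lambda(1)\ge\max_i\alpha_i$. So $p<1$ whenever $\delta<\max_i\alpha_i$. Both conditions hold in all the tests of [1, §6].

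## 3. The Variational Inequality.

Put $u^*(y)=\sup_{c\ge0}(u(c)-cy)$ and
$$Av=\frac12\sum_{i,j=1}^n(\sigma\sigma^T)_{ij}x_ix_j\partial_{ij}v+\sum_{i=1}^n\alpha_ix_i\partial_iv+rx_0\partial_0v-\delta v .$$
We study the problem
$$\max\Big\{Av+u^*(\partial_0v),\ \max_j d_j\cdot Dv\Big\}=0\ \text{ in }\mathring{\mathcal S},\qquad v=0\ \text{ on }\partial\mathcal S, \tag{4}$$
and its version without consumption,
$$\max\Big\{Aw,\ \max_j d_j\cdot Dw\Big\}=0\ \text{ in }\mathring{\mathcal S},\qquad w=0\ \text{ on }\partial\mathcal S. \tag{5}$$
A *solution* is a real continuous function on $\mathcal S$ that vanishes on $\partial\mathcal S$ and satisfies the equation in the viscosity sense. That is, the maximum is $\ge0$ for test functions touching from above and $\le0$ for those touching from below. Nothing is required at infinity. Let $\mathcal H$ be the set of solutions of (5).

**THEOREM 3.1.** *Assume* (H.1) *and* (H.2).

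(i) *$\mathcal H\neq\{0\}$. Every nonzero $w\in\mathcal H$ is positive in $\mathring{\mathcal S}$ and satisfies $w(\rho x)=\rho^pw(x)$ for all $\rho>0$.*

(ii) *If $\gamma\ge p$, then $V=\infty$ in $\mathring{\mathcal S}$ and* (4) *has no solution. If $\gamma<p$, then $V$ is concave, increasing and $\gamma$-Hölder on $\mathcal S$. In this case, for every solution $v$ of* (4), *the limit*
$$w(x)=\lim_{R\to\infty}R^{-p}v(Rx)$$
*exists, and $v\mapsto w$ is a bijection from the set of solutions of* (4) *onto $\mathcal H$. Moreover $\max(w,V)\le v\le w+V$, and*
$$v(x)=\lim_{t\to\infty}\sup E\Big[\int_0^te^{-\delta s}u(c(s))\,ds+e^{-\delta t}w(X(t))\Big]. \tag{6}$$
*In particular, $V$ is the only solution with $\liminf_{R\to\infty}R^{-p}v(Re_0)=0$.*

(iii) *If $p<1$, then $\mathcal H=\{ah:a\ge0\}$ for a concave function $h$. If $\gamma<p<1$, the solutions of* (4) *are $V$ and the dilates $\rho^{-\gamma}v_1(\rho\,\cdot)$, $\rho>0$, of one further function $v_1$. They are all concave. For each $x\in\mathring{\mathcal S}$, every value in $[V(x),\infty)$ is taken at $x$ by exactly one of them.*

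(iv) *For every $p>1$ there is a model with $n=1$ and exponent $p$ in which $\mathcal H$ is not a half-line.*

For $p\ge1$, the theorem reduces the classification to homogeneous functions, that is, to a problem on a compact section of $\mathcal S$. It does not list the elements of $\mathcal H$. We do not know whether $\mathcal H$ is always a half-line when $p=1$.

After two preparatory subsections, we prove (i) in §3.3, (ii) and (iii) in §3.4, and (iv) in §4.

### 3.1. The critical exponent.

For $f:\mathcal S\to[0,\infty]$ increasing and lower semicontinuous, set
$$T_tf(x)=\sup E\Big[\int_0^te^{-\delta s}u(c)\,ds+e^{-\delta t}f(X(t))\Big],\qquad Q_tf(x)=\sup E\,e^{-\delta t}f(X(t)).$$

**LEMMA 3.2.** (a) *For $q>0$ and $0^-\le s\le t$, every admissible policy satisfies*
$$E\,\ell(X(t))^q\le e^{Cq(1+q)(t-s)}E\,\ell(X(s))^q,\qquad E|K(t)|\le C_t\,\ell(x).$$

(b) *For $0<\theta<1$ there are $\kappa>0$ and $\beta\ge0$, with $\beta=0$ if $\theta$ is small, such that $Y=W_\nu+\varepsilon$ satisfies*
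$$(A-\beta)Y^\theta-c\,\partial_0Y^\theta+\kappa(\ell^\theta+c^\theta)\le0\quad\text{on }\mathcal S \tag{7}$$
*for all $\nu$, all $\varepsilon>0$ and all $c\ge0$.*

(c) *From $x\in\partial\mathcal S$, every admissible policy has $X(t)=0$ for $t\ge0$ and $c=0$ a.e. Moreover,*
$$T_10\le CW^\gamma,\qquad Q_1\ell^q\le CW^q\quad(0<q<1), \tag{8}$$
$$Q_1\ell^q\le\varepsilon\ell^q+C_{q,\varepsilon}W^q\quad(q>0,\ \varepsilon>0). \tag{9}$$

*Proof.* We have
$$d\ell(X)=\ell(X)(a\,dt+b\cdot dB)-c\,dt+\sum_j\ell(d_j)\,dK_j,$$
where $a,b$ are bounded independently of the policy. The quotient of $\ell(X)$ by the stochastic exponential of $\int(a\,dt+b\cdot dB)$ is nonincreasing. This gives the moment bound. Taking expectations in the displayed equation gives the bound on $K$.

With $y_i=(1-\nu_i)x_i/Y$ for $i\ge1$, a computation gives
$$AY^\theta=Y^\theta\Big[\theta r\frac{W_\nu}{Y}+\theta\sum_i(\alpha_i-r)y_i-\frac{\theta(1-\theta)}2|\sigma^Ty|^2-\delta\Big]. \tag{10}$$
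The bracket is at most $C\theta/(1-\theta)-\delta-\kappa_1|y|^2$ for some $\kappa_1(\theta)>0$. So we can choose $\beta$, equal to zero for small $\theta$, with $(A-\beta)Y^\theta\le-\kappa_2Y^\theta(1+|y|^2)$. Now (7) follows from $\ell\le CY(1+|y|)$ and $c^\theta\le\theta Y^{\theta-1}c+Y^\theta$.

Apply Itô's formula to the increasing function $Y^\theta$, choosing $\nu$ with $W_\nu(x)=W(x)$, and let $\varepsilon\to0$. We obtain
$$E\int_0^t\big(\ell(X)^\theta+c^\theta\big)ds\le C_tW(x)^\theta .$$
With (a), this proves (8) and the assertion about $\partial\mathcal S$. For $q\ge1$, the Cauchy–Schwarz inequality then gives $Q_1\ell^q\le CW^{1/4}\ell^{q-1/4}$, and (9) follows. □

The functions $T_tf$ and $Q_tf$ are again increasing and lower semicontinuous. In $\mathring{\mathcal S}$, semicontinuity follows from (2) and Fatou's lemma, after multiplying a policy by $1-\varepsilon$. On $\partial\mathcal S$, for $t>0$, they take their minimal value $e^{-\delta t}f(0)$.

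Both families are semigroups. The inequality $T_{t+s}\le T_tT_s$ follows by conditioning. For the reverse inequality, trade at time $t$ to a point of a fixed countable dense set containing $0$, at which $T_sf$ is almost as large, and continue almost optimally. The same argument applies to $Q_t$. By adding policies, one also sees that both semigroups preserve concavity.

**PROPOSITION 3.3.** *The limit* (3) *exists, and for each $q>0$ and all $t\ge0$,*
$$C^{-1}e^{(\Lambda(q)-\delta)t}W^q\le Q_tW^q\le Q_t\ell^q\le Ce^{(\Lambda(q)-\delta)t}\ell^q. \tag{11}$$
*There is $p>0$ such that $\Lambda(q)-\delta$ has the sign of $q-p$. There is a continuous increasing function $h$, homogeneous of degree $p$ and zero on $\partial\mathcal S$, with $Q_th=h$ and $C^{-1}W^p\le h\le C\ell^p$. If $p<1$, then $h$ is concave and $h\le CW^p$.*

*Proof.* Put $a(t)=Q_t\ell^q(e_0)$ and $b(t)=Q_tW^q(e_0)$. Monotonicity and homogeneity give
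$$b(t)W^q\le Q_tW^q\le Q_t\ell^q\le Ca(t)\ell^q .$$
Thus $b$ is supermultiplicative and $Ca$ is submultiplicative. Hence $\omega=\lim t^{-1}\log b(t)=\Lambda(q)-\delta$ exists, and $b(t)\le e^{\omega t}\le Ca(t)$. By (9),
$$a(t+1)\le\varepsilon a(t)+C_\varepsilon b(t).$$
Taking $\varepsilon<e^\omega$ gives $a(t)\le Ce^{\omega t}$. Taking $\varepsilon$ smaller then gives $b(t)\ge C^{-1}e^{\omega t}$. This proves (11).

By Hölder's inequality $\Lambda$ is convex. Also $qr\le\Lambda(q)\le Cq(1+q)$, and holding one stock shows that $\Lambda(q)\to\infty$ as $q\to\infty$. Since $\delta>0$, the assertion about $p$ follows.

For $t\ge1$, the functions $Q_t\ell^p$ are increasing, homogeneous of degree $p$, and bounded by $CQ_1\ell^p$. By (2) and (9), the nonnegative functions with these three properties are equicontinuous on $\mathcal S\cap\{\ell=1\}$. So $Q_s$ commutes with their pointwise limits.

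As in weak KAM theory, put $f=\liminf_{t\to\infty}Q_t\ell^p$. Then $Q_sf\le f$, and the decreasing limit $h=\lim_sQ_sf$ is a fixed point. Its bounds follow from (8), (9) and (11). For $p<1$, each step preserves concavity. □

### 3.2. Viscosity solutions and excessive functions.

A continuous function $g\ge0$ on $\mathcal S$ is *excessive* if it is increasing and $Q_tg\le g$ for all $t$. By conditioning, $e^{-\delta t}g(X(t))$ is then a supermartingale for every portfolio. We localize with
$$\tau_m=m\wedge\inf\{t:\ W(X(t))\le1/m\ \text{ or }\ |X(t)|+|K(t)|+|\log S(t)|\ge m\}. \tag{12}$$
Put $\tau_\infty=\lim\tau_m$. If $\tau_\infty$ is finite, then $X(\tau_\infty)\in\partial\mathcal S$. By Lemma 3.2(c), $X$ and $c$ vanish from that time on.

**PROPOSITION 3.4.** *Let $v$ be continuous on $\mathcal S$ and zero on $\partial\mathcal S$.*

(a) *If $v$ is a supersolution of* (4), *then $v$ is nonnegative and increasing, and $T_tv\le v$.*

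(b) *If $v$ is increasing and has polynomial growth, then $v$ solves* (4) *if and only if $T_tv=v$ for all $t$.*

*The same statements hold for* (5) *and $Q_t$.*

*Proof.* We treat (4); for (5), set $c=0$ and omit $u^*$.

(a) The gradient constraints make $v$ increasing, so $v\ge v(0)=0$. For each $c\ge0$ we have $Av-c\,\partial_0v+u(c)\le0$ in the viscosity sense. For linear degenerate elliptic operators with smooth coefficients, continuous viscosity supersolutions are distributional supersolutions [13].

With a mollifier $\chi$, put
$$v_\varepsilon(x,s)=\int v(x+\varepsilon s\circ z)\chi(z)\,dz .$$
On a compact subset of $\mathring{\mathcal S}\times(0,\infty)^{n+1}$, and for small $\varepsilon$, this function is smooth, and it is increasing in $x$. Let $\mathcal G+\delta$ be the generator of the uncontrolled pair $(X,S)$. Since $X+\varepsilon S\circ z$ is itself an uncontrolled position,
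$$\mathcal G[\varphi(x+\varepsilon s\circ z)]=(A\varphi)(x+\varepsilon s\circ z)$$
for smooth $\varphi$. After integration against $\chi$, this identity extends to distributions. Hence $\mathcal Gv_\varepsilon-c\,\partial_0v_\varepsilon+u(c)\le0$.

Apply Itô's formula on $[0,t\wedge\tau_m)$, then let $\varepsilon\to0$ and $m\to\infty$. A final jump can only lower $v$, so Fatou's lemma gives $T_tv\le v$.

(b) Suppose that $T_tv=v$. Monotonicity, and policies with constant consumption and no trade, show that $v$ is a supersolution.

If $v$ were not a subsolution, some $\varphi$ would touch it strictly from above at a point $x$ and be a strict classical supersolution near $x$. Replace $v$ near $x$ by $\min(v,\varphi-\varepsilon)$. For small $\varepsilon$ this gives a continuous supersolution $v'$, with $v'(x)<v(x)$ and $v-v'$ bounded. By (a),
$$v=T_tv\le T_tv'+Ce^{-\delta t}\le v'+Ce^{-\delta t},$$
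which is false at $x$ for large $t$.

Conversely, let $v$ be a solution. Take $q\ge2$ larger than its order of growth, and $\beta>0$ with $(A-\beta)\ell^q\le0$. By (a), $T_tv$ is nonincreasing in $t$. The function
$$U=\int_0^\infty\beta e^{-\beta t}T_tv\,dt$$
is increasing and lower semicontinuous, and $0\le U\le v$. Convexity of $T_s$ gives
$$T_sU-U\le(e^{\beta s}-1)(U-T_sv).$$
Also $T_sv\to v$ in $\mathring{\mathcal S}$ as $s\to0$. Using constant consumption again, we find that $U$ is a supersolution of
$$\max\{AU+\beta(v-U)+u^*(\partial_0U),\ \max_jd_j\cdot DU\}=0 .$$
The function $v$ is a subsolution of the same equation.

We compare them as in [1, Lemma 3.12]. If $v>U$ somewhere, then for small $\varepsilon>0$ the maximum $m_k$ of
$$v(x)-U(y)-\tfrac k2|x-y|^2-\varepsilon\ell(x)^q-\varepsilon\ell(y)^q$$
stays above a positive constant. Along a subsequence, the maximizers $x_k,y_k$ tend to an interior point, and $k|x_k-y_k|^2\to0$.

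Apply the theorem of sums [7, Theorem 3.2], in the form of [1, Lemma 3.13]. The gradient for $v$ exceeds the gradient for $U$ by a positive multiple of $D\ell$. Hence all gradient constraints are strict for $v$, and its $u^*$ term is the smaller one. Subtracting the two second-order inequalities gives
$$(\delta+\beta)m_k\le Ck|x_k-y_k|^2+\beta\big(v(x_k)-v(y_k)\big)\longrightarrow0,$$
a contradiction. So $U=v$, and $T_tv=v$ for all $t$. □

The growth hypothesis in (b) turns out to be automatic.

**PROPOSITION 3.5.** *Every excessive function $g$ satisfies $g\le C(1+\ell^p)$.*

*Proof.* For a portfolio from $e_0$ and $R>1$, let $\zeta_R$ be the first time at which $\ell(X)\ge R$. Since $\ell(X)$ has no upward jumps, $\ell(X(\zeta_R))=R$ when $\zeta_R<\infty$. Put $\pi(R)=\sup Ee^{-\delta\zeta_R}$. Optional stopping gives
$$h(e_0)=Q_th(e_0)\le CR^p\big(\pi(R)+e^{-\delta t}\big).$$
Hence $\pi(R)\ge C^{-1}R^{-p}$.

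Take $\theta$ with $\beta=0$ in (7), and let $q\ge2$. For a constant $C_q$ independent of $R$, the increasing function $\Phi=C_q(Y/R)^\theta+(\ell/2R)^q$ satisfies $A\Phi\le0$ on $\{\ell\le2R\}$. Therefore, on $\{\zeta_R<\infty\}$,
$$E\big[e^{-\delta(\zeta_{2R}-\zeta_R)}\mid\mathcal F_{\zeta_R}\big]\le C_q\big(W(X(\zeta_R))/R\big)^\theta+2^{-q}.$$
Given $\varepsilon>0$, choose $q$ and then $\eta>0$ so that the right side is at most $\varepsilon$ when $W(X(\zeta_R))<\eta R$. In the opposite case, $g(X(\zeta_R))\ge g(\eta Re_0)$. Consequently
$$\pi(2R)\le\varepsilon\pi(R)+\frac{g(e_0)}{g(\eta Re_0)}$$
whenever the denominator is positive.

First take $g=h$ and $\varepsilon<2^{-p}$. Iteration gives $\pi(R)\le CR^{-p}$. For a smaller $\varepsilon$ we then have $\pi(2R)-\varepsilon\pi(R)\ge C^{-1}R^{-p}$. For general $g$, this yields $g(\eta Re_0)\le CR^pg(e_0)$. We conclude by monotonicity. □

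### 3.3. The Liouville theorem.

Call an excessive function $g$ *regular* if
$$g\le Ch,\qquad g(\rho x)-g(x)\le C(\rho-1)\ell(x)^p\quad(1\le\rho\le2).$$
By (2), it is then locally Lipschitz in $\mathring{\mathcal S}$, with constants controlled by $C$. The regular functions with a given $C$ form a compact set for locally uniform convergence on $\mathcal S$. This set is invariant under $g\mapsto R^{-p}g(R\,\cdot)$.

We write $\psi=g/h$ in $\mathring{\mathcal S}$ and $\psi=0$ on $\partial\mathcal S$. For a pair $z=(z^1,z^2)$ and $a\in(0,\infty)^2$, we write $z^a=a_1z^1+a_2z^2$ and $\bar z=z^1+z^2$.

**LEMMA 3.6.** *Let $Z_k$ be portfolios, or pairs of portfolios, whose initial positions converge to $z$. There are a subsequence and a portfolio, or pair, $Z$ starting from $z$ such that $Z_k(t)\to Z(t)$ in law for all $t$ outside a countable set.*

*Proof.* By Lemma 3.2(a), the trading processes are tight as random Radon measures on $[0,\infty)$. Extract a limit $(B,dK)$ in law.

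Exclude the countably many $t$ at which $dK$ has an atom with positive probability. At the other times, the position given by (1) is an almost surely continuous function of $(z,B,dK)$. This gives convergence and solvency at these times, and right-continuity gives solvency at all times.

At the same times, the independence of $B(t+\cdot)-B(t)$ from the past of $(B,K)$ passes to the limit. So $B$ is a Brownian motion in the usual augmentation of their filtration. □

The next lemma is the core of the proof.

**LEMMA 3.7.** *Let $g$ be regular, and let $(X^1,X^2)$ be a pair of portfolios starting from $x^1,x^2\in\mathring{\mathcal S}$. Suppose that there is a martingale $M$ of mean one such that, almost surely,*
$$e^{-\delta t}g(X^a(t))=g(x^a)M(t),\qquad e^{-\delta t}h(X^a(t))=h(x^a)M(t) \tag{13}$$
*for all $t\ge0$ and $a\in(0,\infty)^2$. Then $\psi(x^1)=\psi(x^2)$.*

*Proof.* The functions $G(a)=g(x^a)$ and $H(a)=h(x^a)$ are locally Lipschitz. It suffices to prove that
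$$\kappa=(\kappa_1,\kappa_2)=\nabla G-(G/H)\nabla H$$
vanishes almost everywhere, since $\psi(x^a)=G(a)/H(a)$ is then constant.

By the theorems of Rademacher and Fubini, almost every $a$ is a point of differentiability of $G$ and $H$ at which, almost surely,
$$X_i^a(0)=0\ \Longrightarrow\ X^1_i(0)=X^2_i(0)=0\qquad(0\le i\le n). \tag{14}$$
Fix such a point. After rescaling the two portfolios, we may take $a=(1,1)$. Let $X,N,K,x$ denote the sums of the corresponding quantities for $X^1$ and $X^2$.

Put $M(0^-)=1$. Since $h$ is increasing, $M$ has no upward jumps. Cancelling the trade at a bounded stopping time $\tau$ and using that $h$ is excessive, we get $EM(\tau^-)\le1=EM(\tau)$. Hence $M$ is continuous and $M(0)=1$.

*Step 1: a two-sided variation.* Let $\tau=\tau_m$ be given by (12). Choose bounded optional real processes
$$\theta_1,\dots,\theta_n,\qquad\dot\rho_1,\dot\rho_2,\qquad\eta_1,\dots,\eta_{2n}.$$
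Put $\theta=(0,\theta_1,\dots,\theta_n)$, $\Theta(t)=\int_0^{t\wedge\tau}\theta\,ds$ and $\rho(t)=\int_0^{t\wedge\tau}\dot\rho\,ds$.

By Girsanov's theorem, $S^\varepsilon=S\circ e^{\varepsilon\Theta}$ is the price process of our model under an equivalent probability. Its density is $1-\varepsilon I+o(\varepsilon)$ in $L^1$, where
$$I=\int_0^\tau\sigma^{-1}(\theta_1,\dots,\theta_n)^T\cdot dB .$$
In that market, start from $x$ and use on $[0,\tau)$ the trades
$$dK_j^\varepsilon=(1+\varepsilon\eta_j+\varepsilon\rho_1)\,dK^1_j+(1+\varepsilon\eta_j+\varepsilon\rho_2)\,dK^2_j .$$
For small $\varepsilon$ of either sign, these measures are nonnegative. By (12), the resulting position $X^\varepsilon$ stays in a fixed compact subset of $\mathring{\mathcal S}$ up to $\tau^-$.

Differentiate (1) in $\varepsilon$ and integrate by parts. With a uniform remainder, we get
$$X^\varepsilon(\tau^-)=X^{a+\varepsilon\rho(\tau)}(\tau^-)+\varepsilon\,S(\tau)\circ\xi+O(\varepsilon^2),$$
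where
$$\xi=\int_0^\tau\big(\theta\circ N-\dot\rho_1N^1-\dot\rho_2N^2\big)dt+\sum_j\int_{[0,\tau)}\eta_j\,\frac{d_j}{S}\,dK_j .$$

Under the new probability, the mean of $e^{-\delta\tau}g(X^\varepsilon(\tau^-))$ is at most $g(x)$. Expand this inequality, using (13) and the local Lipschitz bound on $g$. The two signs of $\varepsilon$ give
$$\big|E\big[M(\tau)\big(\nabla G\cdot\rho(\tau)-G\,I\big)\big]\big|\le C\,E|\xi|,$$
where $C$ depends on $m$ but not on $\theta,\dot\rho,\eta$. The same holds for $H$. Eliminating $I$, we obtain
$$\big|E[M(\tau)\,\kappa\cdot\rho(\tau)]\big|\le C\,E|\xi| .$$

Both $\xi$ and the expectation on the left are linear in $(\theta,\dot\rho,\eta)$. By the Hahn–Banach theorem in $L^1$, there is a bounded random vector $\Xi$ such that
$$E[M(\tau)\,\kappa\cdot\rho(\tau)]+E[\Xi\cdot\xi]=0$$
for all $(\theta,\dot\rho,\eta)$. Let $\Pi(t)=E[\Xi\mid\mathcal F_t]/S(t)$, in its right-continuous version. Take optional projections and vary $\dot\rho$, $\theta$ and $\eta$ separately. By right-continuity we find, on $[0,\tau)$,
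$$\Pi\cdot X^1=\kappa_1M,\qquad\Pi\cdot X^2=\kappa_2M,\qquad\Pi_iX_i=0\quad(1\le i\le n), \tag{15}$$
$$\Pi\cdot d_j=0\quad dK_j\text{-a.e.} \tag{16}$$

*Step 2: $\kappa_1+\kappa_2=0$.* Put $F(b)=\psi(bx)$ for $b>0$. Then $\kappa_1+\kappa_2=h(x)F'(1)$, and (13) gives
$$\psi(bX(t))=F(b)\qquad(t<\tau_\infty,\ b>0). \tag{17}$$

Suppose that $F'(1)\ne0$. By (15), $\Pi_0X_0=(\kappa_1+\kappa_2)M\neq0$ on $[0,\tau)$. By (16), the ratio $\Pi_i/\Pi_0$ equals $1+\lambda_i$ almost everywhere for $dK_i$, and $1-\mu_i$ almost everywhere for $dK_{n+i}$. These two measures are therefore mutually singular. By (15), both are carried by $\{t:N_i(t)=0\}$. Since $m$ is arbitrary, these two conclusions hold on $[0,\tau_\infty)$. On that interval,
$$d(N_i^2)=2N_i(t)\,dN_i-(\Delta N_i)^2=-(\Delta N_i)^2 .$$
So each stock is traded at most once before $\tau_\infty$, and that trade closes the position.

Choose a time $t$ and an event $\Omega_0\in\mathcal F_t$ of positive probability, contained in $\{t<\tau_\infty\}$, on which the number of nonzero stock holdings at time $t$ is as small as possible. On $\Omega_0$ there is no trade in $(t,\tau_\infty)$. Since $M$ is continuous, $X$ cannot jump from the interior to $0$. Hence, on $\Omega_0$, $X$ is a buy-and-hold position from time $t$ until it reaches $\partial\mathcal S$.

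Condition on $\mathcal F_t$, and fix a typical value $y$ of $X(t)$ on $\Omega_0$. Consider a continuous path $z(s)$ in $\mathring{\mathcal S}$ such that $z(0)=y$, $z_0(s)=e^{rs}y_0$, and each stock coordinate keeps its sign, zero included. Wiener measure has full support and $\psi$ is continuous. So (17) implies
$$\psi(bz(s))=F(b)\qquad\text{for all }s\ge0,\ b>0 .$$

If $r\ne0$, take $z(s)=e^{rs}y$. Then $F(be^{rs})=F(b)$, and $F$ is constant.

If $r=0$, some $y_i$ with $i\ge1$ is positive. Otherwise solvency would keep the position bounded, and $M$ would decay like $e^{-\delta s}$, contrary to the martingale property. Take $z(s)=y+se_i$. The difference $bz(s)-z(bs)=(b-1)y$ is bounded. Since $e_i\in\mathring{\mathcal S}$, the Lipschitz constant of $\psi$ within a bounded distance of $bse_i$ is $O(1/s)$. Thus
$$F(b)-F(1)=\psi(bz(s))-\psi(z(bs))\longrightarrow0\qquad(s\to\infty).$$

In both cases $F'(1)=0$, a contradiction.

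*Step 3: conclusion.* Now (15) gives $\Pi\cdot X=0$, so $\Pi_iX_i=0$ for $i=0$ as well. For large $m$, the event $\{\tau>0\}$ has positive probability. On it, (14) implies $\Pi(0)\cdot X^1(0)=\Pi(0)\cdot X^2(0)=0$. By (15), $\kappa=0$. □

**PROPOSITION 3.8.** *Let $g$ be regular and put*
$$\Gamma(z)=\min\big(h(z^1),h(z^2)\big)\,|\psi(z^1)-\psi(z^2)| .$$
*For every pair of portfolios $Z$, we have $Ee^{-\delta t}\Gamma(Z(t))\to0$ as $t\to\infty$.*

*Proof.* Enumerate as $f_1,f_2,\dots$ the functions
$$g(z^a),\qquad h(z^a),\qquad\sqrt{g(z^a)h(\bar z)},\qquad\sqrt{h(z^a)h(\bar z)},$$
where $a\in(0,\infty)^2$ is rational. For any pair, each $e^{-\delta t}f_j(Z(t))$ is a supermartingale. For the last two types this is the conditional Cauchy–Schwarz inequality.

Choose $\varepsilon_j>0$ so that $f=\sum_j\varepsilon_jf_j\le\ell(\bar z)^p$, and put
$$\Delta(t)=f(Z(t))-e^{-\delta t}E[f(Z(2t))\mid\mathcal F_t]\ge0 .$$
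Since $Ee^{-\delta t}f(Z(t))$ converges, $e^{-\delta t}E\Delta(t)\to0$. By (11), $e^{-\delta t}E\,\ell(\bar Z(t))^p$ is bounded.

Suppose that the proposition fails. Then there are $\eta>0$, $t_k\to\infty$ and $m_k\to\infty$ such that, with positive probability,
$$\Gamma(Z(t_k))>\eta\,\ell(\bar Z(t_k))^p+m_k\Delta(t_k).$$
Fix a typical outcome in this event and put $R_k=\ell(\bar Z(t_k))>0$. Take the conditional law of the future and divide positions by $R_k$. This gives a pair $Z_k$ starting from a point $z_k$ with $\ell(\bar z_k)=1$.

Define $\Gamma_k$ and $f_{j,k}$ with $g_k=R_k^{-p}g(R_k\,\cdot)$ in place of $g$. Then $\eta\le\Gamma_k(z_k)\le C$, and
$$0\le f_{j,k}(z_k)-Ee^{-\delta t}f_{j,k}(Z_k(t))\le\frac{C}{\varepsilon_jm_k}\qquad(t\le t_k).$$
Along a subsequence, $g_k$ tends to a regular function $\hat g$, $z_k\to\hat z$, and Lemma 3.6 gives a limit pair $\hat Z$. Lemma 3.2(a) provides uniform integrability. So, for $t$ outside a countable set,
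$$Ee^{-\delta t}\hat f_j(\hat Z(t))=\hat f_j(\hat z)\qquad\text{for all }j .$$
Also $\hat\Gamma(\hat z)\ge\eta$. Hence $\hat z^1$ and $\hat z^2$ are interior points at which $\hat g/h$ takes different values.

The supermartingale $M(t)=e^{-\delta t}h(\hat Z^1(t)+\hat Z^2(t))/h(\hat z^1+\hat z^2)$ has mean one, so it is a martingale. The identities for the square roots are cases of equality in the Cauchy–Schwarz inequality. They give (13) for $\hat g$ and $\hat Z$, first for rational $a$ and a dense set of times, then for all $a$ and $t$ by continuity and right-continuity. This contradicts Lemma 3.7. □

For excessive $g$, let $g_\infty$ be the decreasing limit of $Q_tg$. From each $x$ there is a portfolio $X$ with
$$Ee^{-\delta t}g(X(t))\ge g_\infty(x)\qquad\text{for all }t. \tag{18}$$
To obtain it, apply Lemma 3.6 to $1/k$-optimal portfolios for $Q_kg(x)$. Uniform integrability follows from Proposition 3.5 and Lemma 3.2(a).

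**PROPOSITION 3.9.** *If $g$ is excessive and zero on $\partial\mathcal S$, then $g_\infty$ is homogeneous of degree $p$ and belongs to $\mathcal H$.*

*Proof.* Suppose first that $g$ is regular. Apply Proposition 3.8 to $(X,\rho X)$, with $X$ as in (18). It gives
$$Ee^{-\delta t}\big|\rho^{-p}g(\rho X(t))-g(X(t))\big|\to0 .$$
So $g_\infty(\rho x)\ge\rho^pg_\infty(x)$ for all $x$ and all $\rho>0$. This is homogeneity.

Suppose next only that $g\le Ch$. The function $\tilde g(x)=\varepsilon^{-1}\int_0^\varepsilon g(e^sx)\,ds$ is regular, and $g\le\tilde g\le g(e^\varepsilon\,\cdot)$. Therefore
$$g_\infty(\rho x)\le\tilde g_\infty(\rho x)=(\rho e^\varepsilon)^p\,\tilde g_\infty(e^{-\varepsilon}x)\le(\rho e^\varepsilon)^pg_\infty(x).$$
Letting $\varepsilon\to0$ gives homogeneity again.

In general, Proposition 3.5 and (9) give $Q_1g\le\min(g,C_\varepsilon h)+C+\varepsilon\ell^p$. By (11),
$$\big(\min(g,C_\varepsilon h)\big)_\infty\le g_\infty\le\big(\min(g,C_\varepsilon h)\big)_\infty+C\varepsilon\ell^p .$$
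So $g_\infty$ is a limit of homogeneous functions of degree $p$, and is one itself.

It is increasing, hence continuous in $\mathring{\mathcal S}$ by (2). It is continuous at $\partial\mathcal S$ because $0\le g_\infty\le g$.

The convergence $Q_tg\downarrow g_\infty$ is locally uniform. Indeed, near an interior point $x$ we have $Q_tg\le Q_tg((1+\varepsilon)x)$, and near the boundary we use $Q_tg\le g$. With Proposition 3.5, this gives $Q_tg\le g_\infty+o(1)(1+\ell^{p+1})$. Applying $Q_s$ and letting $t\to\infty$, we obtain $Q_sg_\infty=g_\infty$. Proposition 3.4(b) now shows that $g_\infty\in\mathcal H$. □

*Proof of Theorem 3.1*(i). Propositions 3.3 and 3.4 give $h\in\mathcal H$. Any $w\in\mathcal H$ is excessive by Proposition 3.4(a). It therefore has polynomial growth, and $Q_tw=w$ by Proposition 3.4(b). Thus $w=w_\infty$ is homogeneous of degree $p$. Finally, $w(e_0)W^p\le w\le Cw(e_0)\ell^p$, which gives positivity unless $w=0$. □

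### 3.4. Existence and uniqueness results.

**LEMMA 3.10.** *Let $f$ be concave, increasing and homogeneous of degree $q\in(0,1)$, with $C^{-1}W^q\le f\le CW^q$. Then $f^{1/q}$ is concave and Lipschitz on $\mathcal S$.*

*Proof.* The function $f^{1/q}$ is quasiconcave, homogeneous of degree one and positive in $\mathring{\mathcal S}$. Hence it is concave. By monotonicity, a supergradient at an interior point $x$ is a linear form $bW_\nu$ with $b\ge0$. Homogeneity gives $bW(x)\le bW_\nu(x)=f(x)^{1/q}\le CW(x)$. So $b$ is bounded. □

*Proof of Theorem 3.1*(ii). We have $V=\sup_tT_t0$, so $T_tV=V$. Liquidating and consuming gives $V\ge T_10\ge C^{-1}W^\gamma$. By Proposition 3.4(a), every solution of (4) dominates $V$.

If $\gamma>p$, then $V\ge C^{-1}Q_tW^\gamma\to\infty$ in $\mathring{\mathcal S}$.

If $\gamma=p$, then $h\le CW^p$, so $a=\inf_{\mathring{\mathcal S}}V/h$ is positive. Suppose that it is finite. Consume $\varepsilon x$ during $[0,1]$ and invest the rest. From $V=T_1V$ and $Q_1h=h$ we get
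$$V\ge\big(C^{-1}\varepsilon^p+a(1-\varepsilon)^p\big)h .$$
Since $p<1$, the factor exceeds $a$ for small $\varepsilon$, a contradiction. This settles the case $\gamma\ge p$.

Now let $\gamma<p$. By (8) and (11),
$$V\le C\sum_{k\ge0}Q_kW^\gamma\le CW^\gamma,\qquad Q_tV\to0 .$$
The function $V$ is concave, increasing and homogeneous of degree $\gamma$. By Lemma 3.10 it is $\gamma$-Hölder.

Let $v$ solve (4). By Propositions 3.4 and 3.5, $v$ is excessive and $T_tv=v$. By Proposition 3.9, $w=v_\infty$ belongs to $\mathcal H$. From $v=T_tv\le V+Q_tv$ we obtain
$$w\le v\le w+V .$$
Hence $R^{-p}v(Rx)\to w(x)$. Applying $T_t$ gives $T_tw\le v\le T_tw+Q_tV$. This proves (6) and injectivity.

Conversely, let $w\in\mathcal H$. Since $T_tw\ge Q_tw=w$, the family $T_tw$ is nondecreasing in $t$. Its limit $v$ is an increasing function with $w\le v\le w+V$. Monotone convergence gives $T_sv=v$. Scaling the policies gives $v(\rho x)\le\rho^pv(x)$ for $\rho\ge1$, so $v$ is continuous in $\mathring{\mathcal S}$ by (2). The bound $w+V$ gives continuity and the value zero at $\partial\mathcal S$. By Proposition 3.4(b), $v$ solves (4), and its image is $w$.

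Finally, $w(e_0)=0$ if and only if $w=0$, that is, if and only if $v=V$. □

*Proof of Theorem 3.1*(iii). Let $p<1$ and $w\in\mathcal H$. By (8), $w=Q_1w\le CW^p\le Ch$, so $w$ is regular. Put $\psi=w/h$, $a=\inf_{\mathring{\mathcal S}}\psi$ and $J=h^{1/p}$.

Fix $y\in\mathring{\mathcal S}$ and $\varepsilon>0$. Choose $x$ with $h(x)=1$ and $\psi(x)\le a+\varepsilon$. By (18) and Remark 2.1, there is a pair $(X,X')$ starting from $(x,y)$ with
$$Ee^{-\delta t}h(X(t))=1,\qquad Ee^{-\delta t}w(X'(t))=w(y).$$

We use a first-order inequality familiar from turnpike theory [10]. By Lemma 3.10, $J$ is superadditive, so
$$h(x+sy)\ge Ee^{-\delta t}\big(J(X(t))+sJ(X'(t))\big)^p .$$
Subtract $1$, divide by $s$ and let $s\downarrow0$. Since $J$ is Lipschitz and $J(x)=1$, we get
$$Ee^{-\delta t}J(X(t))^{p-1}J(X'(t))\le C,$$
with the conventions $0^{p-1}=\infty$ and $\infty\cdot0=0$. The constant does not depend on $t$, $x$ or $\varepsilon$.

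Let $0<\eta<1$. Where $J(X)<\eta J(X')$, we have $h(X')\le\eta^{1-p}J(X)^{p-1}J(X')$. Elsewhere, $h(X')\le\eta^{-p}\min(h(X),h(X'))$. Moreover $Ee^{-\delta t}(w-ah)(X(t))\le w(x)-a\le\varepsilon$. Therefore
$$w(y)-ah(y)\le Ee^{-\delta t}(w-ah)(X'(t))\le C\eta^{1-p}+\eta^{-p}\big(\varepsilon+Ee^{-\delta t}\Gamma(X(t),X'(t))\big).$$
Let $t\to\infty$, using Proposition 3.8, then $\varepsilon\to0$, then $\eta\to0$. We obtain $w=ah$.

Assume also $\gamma<p$. By (ii), the solutions of (4) are the concave functions $v_a=\lim_tT_t(ah)$, $a\ge0$. Scaling gives $\rho^{-\gamma}v_1(\rho\,\cdot)=v_a$ with $a=\rho^{p-\gamma}$.

For interior $x$, the map $a\mapsto v_a(x)$ is convex and lies between $\max(V,ah)(x)$ and $(V+ah)(x)$. Splitting the endowment gives, for $a>0$ and small $\varepsilon$,
$$v_a(x)\ge(1-\varepsilon)^\gamma V(x)+a\varepsilon^ph(x)>V(x).$$
So this map is a continuous, strictly increasing bijection from $[0,\infty)$ onto $[V(x),\infty)$. □

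## 4. A special case with one risky asset.

We prove Theorem 3.1(iv). Fix $p>1$, $r\ge0$, $\sigma>0$ and $0<\omega<1$. Take $n=1$ and
$$1-\mu_1=\omega,\qquad1+\lambda_1=\frac1\omega,\qquad\alpha_1=r-\frac{(p-1)\sigma^2}2,\qquad\delta=pr+\frac{\sigma^2ab}2,$$
where $b=a+p$ and $a>0$ is chosen below. Here $\alpha_1<r$, which our model allows but that of [1] does not.

On homogeneous functions of degree $p$,
$$Aw=-\tfrac12\sigma^2\big(x_0x_1\,\partial_{01}w+ab\,w\big).$$
This expression, the cone $\mathcal S$ and the two trading directions are symmetric under the exchange of $x_0$ and $x_1$. We build a solution that is not symmetric.

The linear function $U=x_1+\omega x_0$ is unchanged by purchases and lowered by sales. It satisfies
$$AU^p=\tfrac12\sigma^2U^p\big(-p(p-1)\omega\,x_0x_1/U^2-ab\big). \tag{19}$$
In the sector $x_0<0$, put $z=-x_0/x_1\in(0,\omega]$ and
$$k(x_0,x_1)=x_1^pf(z),\qquad f(z)=(\omega/z)^a-(z/\omega)^b .$$
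Then $Ak=0$, and $k=0$ on the boundary ray $z=\omega$. For $k$, the purchase and sale constraints read $\varphi'\le0$ and $\chi'\ge0$ respectively, where
$$\varphi(z)=\frac{f(z)}{(1-\omega z)^p},\qquad\chi(z)=\frac{f(z)}{(\omega-z)^p}.$$

*The purchase constraint.* The inequality $\varphi'(z)\le0$ is equivalent to
$$\frac{a+b(z/\omega)^{a+b}}{1-(z/\omega)^{a+b}}\ge\frac{p\omega z}{1-\omega z}. \tag{20}$$
For large $a$ it holds on all of $(0,\omega)$. For $a=0$ it fails near $z=0$, because $p>1$. Let $a>0$ be the least value for which it holds everywhere.

Near both endpoints (20) is strict, locally uniformly in $a>0$. By minimality there is therefore a point $z^*\in(0,\omega)$ of equality. There $\varphi'=\varphi''=0$. So $k$ has second-order contact with $\varphi(z^*)U^p$ along the ray $z=z^*$, and $AU^p=0$ on that ray. By (19), $AU^p\le0$ for $0<z\le z^*$ and in the positive quadrant.

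*The sale constraint.* The function $\chi$ tends to infinity at both endpoints. Let $z_*$ be a minimum point. At any critical point of $\chi$, the equation $Ak=0$ gives
$$\frac{z^2\chi''}{\chi}=ab-\frac{p(p-1)\omega z}{(\omega-z)^2}. \tag{21}$$
The right side is strictly decreasing, so no local minimum can follow a local maximum. Thus $\chi'\le0$ before $z_*$ and $\chi'\ge0$ after it. Since $\varphi'(z^*)=0$ and $\chi/\varphi$ has positive derivative, we have $\chi'(z^*)>0$. Hence $z_*<z^*$.

*The solution.* Define
$$w(x)=\begin{cases}k(x_0,x_1)/\varphi(z^*)&\text{if }x_0<0\text{ and }-x_0/x_1\ge z^*,\\[2pt] k(x_1,x_0)/\chi(z_*)&\text{if }x_1<0\text{ and }-x_1/x_0\ge z_*,\\[2pt] U(x)^p&\text{elsewhere in }\mathcal S.\end{cases}$$
This function vanishes on $\partial\mathcal S$ and is $C^1$ in $\mathring{\mathcal S}$.

In the two outer sectors, $Aw=0$ and both gradient constraints hold. In the middle sector, the purchase constraint is an equality, the sale constraint holds, and $Aw\le0$. For $x_1\ge0$ this last inequality was shown above. For $x_1<0$ it follows from (19), because the right side of (21) is nonnegative on $(0,z_*]$.

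On the two interfaces, the equality $d_1\cdot Dw=0$ gives the subsolution property. A test function touching from below has Hessian at most either one-sided Hessian of $w$, which gives the supersolution property. Hence $w\in\mathcal H$. By Theorem 3.1(i), the exponent of this model is indeed $p$.

By symmetry, $w(x_1,x_0)$ also belongs to $\mathcal H$. In the positive quadrant the two solutions equal $(x_1+\omega x_0)^p$ and $(x_0+\omega x_1)^p$, so they are not proportional. □
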